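# Following the Leader on a Tree: the Value of Side Observations in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of side observations is studied for stochastic convex optimization on an interval, where the gradient of each random loss may be evaluated at $c$ points instead of one. We ask how large $c$ must be for a learner to do as well as follow-the-leader (FTL), which sees every loss function in full. For convex Lipschitz losses, with no assumption of smoothness or curvature, the answer is two. A policy that measures gradient differences on a binary tree, with two evaluations per sample, has regret at most that of FTL plus $O(\log^3T)$ on every problem. With one evaluation, an excess of order $\sqrt T$ is unavoidable. We also determine how closely the leader itself can be followed. After $T$ samples, the optimal excess empirical risk is $\Theta(T^{-1/2})$ for $c=1$ and $\Theta(\log^2T/(cT))$ for $2\le c\le T^{1/2-\varepsilon}$.

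## 1 Introduction

### 1.1 Stochastic Convex Optimization with Side Observations

A learner wishes to minimize $f(x)=\mathbb E[F(x,\xi)]$ over $[0,1]$ without knowing the law of $\xi$. In round $t$ it takes an action $x_t$, and a fresh sample $\xi_t$ arrives. In the classical model it then sees one gradient $G(x_t,\xi_t)$. When $\xi_t$ is a data point, the gradient of the same loss can also be computed at other inputs, each at the price of one more evaluation.

Vakili, Salgia and Zhao [1, Sec. 5.2] used such side observations in their Random Walk on a Tree (RWT) policy. They called the number $c$ of evaluations per sample the *cache size*. In their experiment, $c=3$ more than halved the regret, while $c=6$ brought almost nothing further. They suggested that a larger cache might have to be used more cleverly. We ask what the best use of a cache can achieve, and how large it must be to replace an unlimited one.

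### 1.2 Following the Leader

With an unlimited cache, the learner knows every past loss and can play a minimizer of their sum. This is the FTL policy. It needs no tuning. For convex losses with gradients in $[-1,1]$, Hoeffding's inequality bounds its regret by
$$\int_0^1\min\{3/|f'(y)|,\;T|f'(y)|\}\,dy .$$
This is $O(\sqrt T)$, $O(\log T)$ and $O(1)$, respectively, for convex functions, strongly convex functions, and functions whose slope is bounded away from zero.

RWT attains these orders up to logarithmic factors with $c=1$, so regret orders say little about the value of a cache. We therefore compare with FTL additively, problem by problem, with no multiplicative slack.

### 1.3 LoT: Following the Leader with Two Gradients

Table 1 gives the results. The upper bounds for $c\ge2$ are attained by a policy that we call Leader on a Tree (LoT).

| | $c=1$ | $2\le c\le T^{1/2-\varepsilon}$ |
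|---|---|---|
| Regret in excess of FTL | $\Theta(\sqrt T)$ | $O(\log^3T)$ |
| Empirical risk in excess of FTL | $\Theta(1/\sqrt T)$ | $\Theta\big(\log^2T/(cT)\big)$ |

*Table 1: Best worst-case performance with $c$ gradient evaluations per sample.*

The second evaluation helps because a convex loss has a monotone gradient. The difference of two gradients of one sample then has variance at most twice its absolute mean, which is small in the region where the leader can lie. LoT uses such differences to reconstruct the sum of all past gradients at points where they were never evaluated.

After $n$ rounds, the reconstruction error is typically about $n^{1/4}$, while the sum itself fluctuates by $n^{1/2}$. The error is also nearly centered, so it affects the regret only at second order. To obtain the exact power of the logarithm, LoT measures, at each node of the tree, the half over which the gradient changes less.

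### 1.4 Other Related Work

For smooth, strongly convex objectives, averaged stochastic gradient descent (SGD) is asymptotically as efficient as empirical risk minimization [2]. Frostig et al. [3] obtained a finite-sample comparison in one pass, using two gradients per sample. See [4, 5] for refinements. These results need smoothness and curvature, and their lower-order terms depend on the conditioning of the problem. Our additive term is universal. The idea of transporting a gradient estimate by same-sample differences comes from this line of work [3, 6]. For general convex functions of one variable, Zhu et al. [7] adapt to a local benchmark up to logarithmic factors with one gradient per sample.

For the absolute loss, the leader is the sample median. Its computation in a randomly ordered stream has been studied under a limit on memory [8, 9]. McGregor and Valiant [9] use later data to infer how earlier data compare with a new candidate, as we do.

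Dai, Lin and Slivkins [10] compare two-choice feedback with full feedback in dynamic pricing, and estimate a distribution function from interval queries on a segment tree. Our tree estimator is of the same kind, with the choice of the lighter half added. A squared logarithm also appears in locally private estimation of distribution functions [11]. Our decision rule is a monotone rearrangement, as in [12], and our main lower bound uses the van Trees method [13].

## 2 Problem Formulation

The samples $\xi_t$ are i.i.d. Each loss $F(\cdot,\xi)$ is convex on $[0,1]$, with a nondecreasing subgradient $G(\cdot,\xi)$ taking values in $[-1,1]$. Write $G_t=G(\cdot,\xi_t)$ and $g=\mathbb EG_t$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve only universal constants.

### 2.1 Policies and Benchmarks

In round $t$, a policy with cache size $c$ chooses an action $x_t$ and $c$ query points on the basis of earlier rounds. It observes $G_t$ at the query points and has no further access to $\xi_t$. It may randomize, it knows the horizon $T\ge2$, and its memory is unrestricted.

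The action need not be a query point. Under the convention of [1], where it must be one, our lower bounds hold as stated and our upper bounds hold with cache size $c+1$. In that convention, a cache of size three suffices.

Let
$$f_n(x)=\frac1n\sum_{t\le n}F(x,\xi_t),\qquad S_n(x)=\sum_{t\le n}G_t(x).$$
The leader $\hat x_n$ minimizes $f_n$, with ties broken by any fixed rule. FTL plays $1/2,\hat x_1,\hat x_2,\dots$. The regret and the tracking error of a policy $\pi$ are
$$R_\pi(T)=\sum_{t\le T}\big(\mathbb Ef(x_t)-\min f\big),\qquad \mathcal E_\pi(n)=\mathbb E\big[f_n(x_{n+1})-f_n(\hat x_n)\big].$$

### 2.2 Noise Characteristics

Let $\sigma^2(x)$ be the variance of $G_t(x)$. Monotonicity and boundedness give
$$\mathbb E|G_t(x)-G_t(y)|=|g(x)-g(y)|,\qquad|\sigma^2(x)-\sigma^2(y)|\le4|g(x)-g(y)|.\tag1$$
Put $\sigma_*^2=\inf_x\{\sigma^2(x)+|g(x)|\}$. Then
$$\sigma_*^2-|g(x)|\le\sigma^2(x)\le4\sigma_*^2+4|g(x)|.\tag2$$
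The policy does not know $\sigma_*$, which may be zero.

## 3 Leader on a Tree

We first take $c=2$. As in [1], the nodes of the tree are the closed dyadic subintervals $v$ of $[0,1]$. Let $|v|$ denote length, $L=\lceil\log_2T\rceil$ and $h=2^{-L}$.

Epoch $j=0,1,\dots$ consists of $m_j=4L2^j$ cycles of five rounds. It is preceded by $T_j\le5m_j$ rounds. It has an active interval $I_j$, whose left endpoint $z_j$ is its *anchor*. Initially $I_0=[0,1]$ and $z_{-1}=0$. The five rounds of a cycle query:

1. $z_j$ and $z_{j-1}$;
2. $z_j$ and the point requested by the search in Section 3.1;
3. $z_j$ and $a$, where $(a,b)$ is the pair requested by the tree in Section 3.2;
4. $a$ and $b$;
5. $z_j$ alone.

The fifth round is called *idle*. Its sample never influences a query.

### 3.1 The Search for the Active Interval

A test at $x$ takes $s=2^{j+1}$ samples, with mean $\bar G$ and sample standard deviation $\hat\sigma$. It outputs the sign of $\bar G$ if
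$$|\bar G|>\kappa\big(\hat\sigma\sqrt{L/s}+L/s\big),$$
and $0$ otherwise. The universal constant $\kappa$ is fixed in Appendix A.

The search makes two descents of $L$ steps from the root, testing the midpoint of each node it visits. The first descent goes right exactly when the output is negative, and ends at $[l-h,l]$. The second goes left exactly when the output is positive, and ends at $[r,r+h]$. If $l\le r$, then $I_{j+1}=[l,r]$. Otherwise the policy halts and plays $l$ in all later epochs.

### 3.2 The Measurements on the Tree

To *probe* an interval, let $a\le b$ be the projections of its endpoints onto $I_j$, and record $G_t(b)-G_t(a)$ in round 4. Epoch $j$ uses the nodes $v$ of depth less than $\lceil j/2\rceil$, with sample sizes $n_v=2^j|v|$. It proceeds in two stages.

- **First stage.** Each half of each node $v$ is probed $n_v$ times, and a half with the smaller total is marked.
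- **Second stage.** The marked half of each $v$ is probed $n_v$ more times, with average $\hat p_v$. The interval $[0,1]$ is probed $2^j$ times, with average $\hat p_\circ$.

This takes at most $m_j$ cycles. Any remaining cycles use $a=b=z_j$.

Set $D_j(0)=0$ and $D_j(1)=\hat p_\circ$. Going down the tree, define $D_j$ at the midpoint of $v=[v^-,v^+]$ as $D_j(v^-)+\hat p_v$ if the left half is marked, and as $D_j(v^+)-\hat p_v$ otherwise. Inside each leaf, that is, each node of depth $\lceil j/2\rceil$, use the value at its left endpoint. For $y\in I_j$, the number $D_j(y)$ estimates $g(y)-g(z_j)$.

### 3.3 The Action

For a round $t$ of epoch $j$ let $U_t=G_t(z_j)$, except in round 4, where
$$U_t=G_t(a)+G_{t-1}(z_j)-G_{t-1}(a).$$
Let $\Delta_j$ be the average of $G_t(z_j)-G_t(z_{j-1})$ over the rounds of type 1 played so far in epoch $j$. After a round $n$ of epoch $k+1$, the policy estimates $S_n(z_k)$ by
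$$X_n=\sum_{t\le n}U_t+\sum_{j=1}^kT_j\Delta_j-(n-T_{k+1})\Delta_{k+1}.\tag3$$
With $I_k=[l,r]$, it then plays the Lebesgue measure of a set:
$$x_{n+1}=|N|,\qquad N=[0,l)\cup\{y\in[l,r]:X_n+nD_k(y)<0\}.$$
Until this rule applies, it plays $1/2$. After a halt we use the halting pair $(l,r)$, so that $N=[0,l)$.

The function $D_k$ need not be monotone. This does no harm, because every nondecreasing $\phi$ satisfies
$$\int_0^{|N|}\phi\le\int_N\phi .\tag4$$

### 3.4 Larger Caches

For general $c\ge2$, divide $[0,1]$ into $q=\lfloor(c+1)/3\rfloor$ equal cells and run one copy of the policy on each. Also query the $q-1$ interior cell boundaries in every round. Then $S_n$ is known exactly at these points, which identifies a cell containing a minimizer of $f_n$. LoT plays the action of that cell's copy.

## 4 Regret Analysis

Assume $c\le T$. We stretch the domain to $[0,q]$, keeping the gradients unchanged, so that each cell has length one. This multiplies the tracking error by $q$. A point $y$ is always considered together with the copy that owns its cell, and dyadic points are ignored in integrals.

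"With high probability" (w.h.p.) means outside an event of probability $O(T^{-3})$, which may depend on $y$. The integrands to which we apply such statements are at most $T$, so the exceptional events contribute $O(1)$.

### 4.1 The Accuracy of the Search

Let $\epsilon_j=\sigma_*\sqrt{L/2^j}+L/2^j$.

**Lemma 1.** *There is a universal $C_0\ge1$ such that, w.h.p., the following holds for each pair $(l,r)$ found in an epoch $j-1$ and all $2^j\le n\le T$. Within the cell, $g$ and $S_n$ are negative to the left of $l-h$ and positive to the right of $r+h$. On $[l,r]$, both $|g|$ and $|S_n|/n$ are at most $C_0\epsilon_j$.*

*Proof:* See Appendix A.

Thus w.h.p. $I_j$ lies in the deterministic interval $A_j=\{y:|g(y)|\le C_0\epsilon_j\}$. These intervals decrease with $j$, and $A_0$ is the whole domain.

### 4.2 The Reconstruction Error

Fix $n$ in epoch $k+1$, with $k\ge1$, and put $W=\sigma_*\sqrt n$. Then
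$$n\asymp m_k\asymp L2^k,\qquad n\epsilon_k\asymp LW+L^2 .$$
When $W\lesssim L$, Lemma 1 alone will suffice. In this subsection we assume $W\ge C_1L$, where the constant $C_1$ is large enough that (2) gives $n\sigma^2(y)\asymp W^2$ on $A_k$.

A *martingale sum of weight $w$* is a sum $\sum_{t\le n}\chi_t$ with the following properties. Each $\chi_t$ is a function of $\xi_1,\dots,\xi_t$ with $\mathbb E_{t-1}\chi_t=0$. Moreover, $\mathbb E_{t-1}|\chi_t|\le w_t$ for deterministic numbers $w_t$ with $\sum_tw_t\le w$.

**Lemma 2.** *There is a deterministic function $\nu\ge0$, constant on cells, with $\int\nu\lesssim LW+L^3$, such that the following holds. For each $y\in A_k$ there is a martingale sum $\alpha$ of weight $O(\nu(y))$, with terms of size $O(1)$, for which w.h.p., unless the copy has halted,*
$$X_n=S_n(y)-ng(y)+ng(z_k)+\alpha .$$
*In the idle rounds of epoch $k$, its terms are $(G_t-g)(z)-(G_t-g)(y)$, where $z\in A_k$ is determined before that epoch. The sum $\alpha'$ of its other terms does not depend on those rounds.*

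*Proof:* See Appendix B.

The conditional variances of these terms sum to $O(\nu(y))$. Freedman's inequality therefore gives, w.h.p.,
$$|\alpha|,\ |\alpha'|\le\rho(y):=C\big(\sqrt{L\nu(y)}+L\big)\lesssim L\sqrt W+L^2.\tag5$$

For $y\in A_k$, put $u=ng(y)$ and $d=W+|u|$. Let $M$ be the sum of $G_t(y)-g(y)$ over all $t\le n$ except the idle rounds of epoch $k$. Its terms are bounded and independent, and its variance is $O(W^2)$. Hence $\mathbb E\exp(2|M|/W)\lesssim1$.

We measure the cost of a reconstruction error of size $s\ge0$ by the nondecreasing function
$$\Lambda(s)=\min\{s^2/W,s\}\,\exp\!\Big(\frac{|M|-d/4}{W}\Big)+s\,\mathbf 1\{s>d/2\}.$$
It satisfies
$$\Lambda(s)\le3\min\{s^2/W,s\}\exp(|M|/W).\tag6$$

**Lemma 3.** *For each $y\in A_k$ there are random variables $\beta,\gamma$, not depending on idle rounds, such that w.h.p., if epoch $k$ is run and $y\in I_k$,*
$$nD_k(y)=ng(y)-ng(z_k)+\beta+\gamma .$$
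*The variable $\beta$ is a martingale sum of weight $O(LW)$, and*
$$\int_{A_k}\mathbb E\Big[\Lambda(3|\beta|)+\frac{|\beta|}W+|\gamma|\exp(|M|/W)\Big]dy\lesssim L^2 .$$

*Proof:* See Appendix C.

### 4.3 The Cumulative Regret and the Tracking Error

**Theorem 1.** *With $c=2$, on every problem and for all $1\le n\le T$, LoT satisfies*
$$\mathbb Ef(x_{n+1})\le\mathbb Ef(\hat x_n)+\frac{C\log^2T}{n}.$$
*Consequently,*
$$R_{\rm LoT}(T)\le R_{\rm FTL}(T)+C\log^3T .$$

**Theorem 2.** *For $2\le c\le T$, on every problem and for all $1\le n\le T$,*
$$\mathcal E_{\rm LoT}(n)\le\frac{C\log^2T}{cn}.$$

*Proof:* See Appendix D for both theorems.

A larger cache can obtain Theorem 1 by leaving its extra queries unused. Whenever the regret of FTL is much larger than $\log^3T$, the regret of LoT is at most $1+o(1)$ times as large. This holds however irregular $f$ is near its minimizer.

## 5 Lower Bounds

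One evaluation per sample is not enough, even when it can be made away from the action.

**Theorem 3.** *For all large $T$ and every policy $\pi$ with $c=1$, there is a problem with $R_\pi(T)-R_{\rm FTL}(T)\gtrsim\sqrt T$, and a problem with $\mathcal E_\pi(T)\gtrsim T^{-1/2}$.*

*Proof:* See Appendix E.

Both orders are attained by SGD. Its regret is $O(\sqrt T)$. Its averaged iterate has excess risk $O(T^{-1/2})$, and hence tracking error $O(T^{-1/2})$, because $\mathbb E\int_0^1|S_T/T-g|\le T^{-1/2}$.

The next theorem shows that both the squared logarithm and the factor $1/c$ in Theorem 2 are exact.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. For all large $T$ and every policy $\pi$ with $c\le T^{1/2-\varepsilon}$, there is a problem with*
$$\mathcal E_\pi(T)\gtrsim\frac{\varepsilon^2\log^2T}{cT}.$$

*Proof:* See Appendix F.

## 6 Conclusion

A second gradient per sample reduces the regret in excess of FTL from order $\sqrt T$ to a polylogarithmic amount. Further gradients improve the tracking error only in proportion to their number. This is consistent with the saturation observed in [1].

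We have not determined whether the $\log^3T$ in Theorem 1 is optimal, or whether two queries suffice when one of them must be the action. Heavy-tailed gradients and higher dimensions are also left open.

## Appendix A

*Proof of Lemma 1.* Let $\tau_s(x)=\sigma(x)\sqrt{L/s}+L/s$. We use Bernstein's inequality together with [14, Theorem 10]. That theorem says that the sample standard deviation of $s\ge2$ i.i.d. variables in $[0,1]$ is within $\sqrt{2\log(1/\delta)/(s-1)}$ of the true one with probability at least $1-2\delta$.

A union bound gives a constant $C$, independent of $\kappa$, such that w.h.p.:

- every test has $|\bar G-g(x)|\le C\tau_s(x)$;
- every test threshold lies between $\kappa\tau_s(x)/C$ and $C\kappa\tau_s(x)$;
- $|S_n(x)/n-g(x)|\le C\tau_n(x)$ for all $n\le T$ and all multiples $x$ of $h$.

Take $\kappa=2C^2$, and consider a test in epoch $j-1$, so that $s=2^j$. A positive output gives $g(x)>C\tau_s(x)$. Hence $g(x)>0$, and $S_n(x)>0$ for all $n\ge s$. By (2), any other output gives
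$$g(x)\lesssim\tau_s(x)\lesssim\epsilon_j+\sqrt{|g(x)|\epsilon_j},$$
and so $g(x)\lesssim\epsilon_j$. The symmetric statements hold for negative outputs.

The point $r+h$ either had a positive output or is the right end of the cell. The point $l-h$ either had a negative output or is the left end. Monotonicity gives the claims about signs.

If $l\le r$, both points are interior. Then $r$ had a nonpositive output and $l$ a nonnegative one, so $|g|\lesssim\epsilon_j$ on $[l,r]$. It follows that $\tau_s\lesssim\epsilon_j$ and $|S_n|/n\lesssim\epsilon_j$ at both endpoints. The last bound extends to $[l,r]$ by monotonicity. ∎

## Appendix B

*Proof of Lemma 2.* Collecting the terms of (3) by round gives $X_n=\sum_{t\le n}\sum_xw_{t,x}G_t(x)$. In epoch $j$, the point $x$ ranges over $z_j$, $z_{j-1}$ and $a$. For fixed $n$, the coefficients of these three points are deterministic. In each round they sum to one, and their absolute values sum to at most $11$.

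If every $G_t$ in (3) is replaced by $g$, the expression telescopes to $ng(z_k)$. Therefore the identity of the lemma holds with terms
$$\chi_t=\sum_xw_{t,x}\big[(G_t-g)(x)-(G_t-g)(y)\big].$$

Call epoch $j$ *regular* if the copy has not halted and $I_i\subseteq A_i$ for all $i\le j$. This is determined before the epoch starts. Define $\alpha$ by keeping only the terms from regular epochs. By Lemma 1, w.h.p. no term is dropped unless the copy halts.

Let $o_j$ be the oscillation of $g$ on the part of $A_j$ in the cell of $y$, and let $o_{-1}=o_0$. By (1), a retained term from epoch $j\le k+1$ has $\mathbb E_{t-1}|\chi_t|\lesssim o_{j-1}$. So we can take $\nu(y)=\sum_{j\le k}m_jo_j$. Summed over cells, $o_j$ is at most $2C_0\epsilon_j$. Hence
$$\int\nu\lesssim\sum_{j\le k}m_j\epsilon_j\lesssim LW+L^3.$$
The remaining claims hold with $z=z_k$ if epoch $k$ is regular, and $z=y$ otherwise. ∎

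## Appendix C

*Proof of Lemma 3.* We assign the probes of the whole cell to an extra node $\circ$ of length one, placed above the root.

**The marked halves.** Let $\mu(v)$ be $n$ times the oscillation of $g$ on $v\cap A_k$. Let $\underline\mu(v)$ be the smaller of the values of $\mu$ on the two halves of $v$.

At each depth, the values of $\mu$ sum to $O(LW)$ over all cells. Also $\underline\mu(v)\le\mu(v)-\mu(v')$ for either child $v'$. So $\underline\mu$ sums to $O(LW)$ along any downward path.

A probe with mean $p$ lies in $[0,2]$ and has variance at most $2p$. By Bernstein's inequality, w.h.p. every first-stage average lies between $p/2-CL/n_v$ and $2p+CL/n_v$.

Let $p_v$ be the mean of a second-stage probe for $v$. Since $n/n_v\asymp L/|v|$, w.h.p., whenever epoch $k$ is regular, all nodes satisfy
$$np_v\le\lambda(v):=\min\big\{\mu(v),\ C\underline\mu(v)+CL^2/|v|\big\},\tag7$$
where we set $\lambda(\circ)=\mu(\circ)$.

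Call $v$ *coarse* if $|v|\ge L/W$, and *fine* otherwise. Along any downward path,
$$\sum_{v\text{ coarse}}\lambda(v)\lesssim LW.\tag8$$

**The decomposition.** Unrolling the definition gives $D_k(y)=\sum_{v\ni y}\varsigma_v\hat p_v$, where the coefficients $\varsigma_v\in\{0,\pm1\}$ are determined by the marks. The same sum with $p_v$ in place of $\hat p_v$ equals $g(y')-g(z_k)$. Here $y'$ is the projection onto $I_k$ of the left endpoint of the leaf containing $y$.

Let $\beta$ be the sum of $n\varsigma_v(\hat p_v-p_v)$ over coarse nodes. Let $\gamma$ be the corresponding sum over fine nodes, plus $n(g(y')-g(y))$. Set both to zero unless epoch $k$ is regular, $y\in I_k$, and (7) holds. These conditions are determined before the second stage. This gives the identity in the lemma.

Define the deterministic quantities
$$V(y)=L\sum_{\text{coarse }v\ni y}\frac{\lambda(v)}{|v|},\qquad\Pi(y)=\sum_{\text{coarse }v\ni y}\lambda(v).$$
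Let $Q(y)$ be the sum of $\mu$ over the fine nodes and the leaf that contain $y$. Leaves have length at most $2^{-k/2}\lesssim L/W$. Therefore
$$\Pi\lesssim LW,\qquad\Pi\le V/L,\qquad\int\Pi\lesssim LW,\qquad\int Q\lesssim\frac LW\cdot LW=L^2 .$$
The sum $\beta$ has weight $O(\Pi)$. In particular, $\int\mathbb E|\beta|/W\lesssim L$.

**Moments.** Condition on all samples except those of the second-stage probes in epoch $k$. The terms of $\beta$ are then independent, centered and of size $O(W)$, with total variance $O(V)$. Thus
$$\mathbb E\beta^2\lesssim V,\qquad\mathbb E\beta^4\lesssim V^2+W^2V.$$

Now tilt this conditional law by $\exp(\pm M/W)$. The samples remain independent, and each acquires a density $1+O(1/W)$. Under the tilted law, $\beta$ has variance $O(V)$ and mean $O(\Pi/W)$, and $|\gamma|$ has mean $O(Q)$. Since $\Pi^2\lesssim WV$, we obtain
$$\mathbb E\big[\beta^2\exp(|M|/W)\big]\lesssim V,\qquad\mathbb E\big[|\gamma|\exp(|M|/W)\big]\lesssim Q .$$
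The second bound settles the term involving $\gamma$. The first, together with Markov's inequality for the second and fourth moments, gives
$$\mathbb E\Lambda(3|\beta|)\lesssim\frac{VW}{d^2}+\min\Big\{\frac Vd,\frac{V^2}{d^3}\Big\}.\tag9$$

**Integration.** Fix $B\in\{2W,4W,8W,\dots\}$, and let $K$ be the interval $\{y\in A_k:n|g(y)|\le B\}$. On $K$, write $V=V_1+V_2$, where $V_1$ comes from the nodes contained in $K$.

At each depth, the values of $\mu$ on those nodes sum to at most $2B$. Hence
$$V_1\lesssim BW,\qquad\int_KV_1\lesssim L^2B.$$
The other nodes that overlap $K$ in positive length lie on two downward paths, one for each endpoint of $K$. By (8), $\int_KV_2\lesssim L^2W$.

Where $B/2\le d<B$, the right side of (9) is $O(V_1W/B^2+V_2/B)$. To see this, use the first entry of the minimum when $V_2\ge V_1$, and the second otherwise. Its integral over these points is therefore $O(L^2W/B)$. Summing over $B$ gives $O(L^2)$. ∎

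## Appendix D

If $n$ lies in the first two epochs, then $n\lesssim L$ and the per-round bounds are trivial. So let $n$ lie in epoch $k+1$ with $k\ge1$.

**A Gaussian approximation.** Suppose $W\ge C_1L$ and $y\in A_k$. Write $S=S_n(y)$ and $b=u+M$. Let $\mathcal F$ be generated by all samples except the idle ones of epoch $k$.

Let $\Psi(x)$ be the probability that a normal variable with mean $x$ and variance $m_k\sigma^2(y)\asymp W^2$ is negative. By the Berry–Esseen theorem, uniformly in $s$,
$$\Pr(S\le s\mid\mathcal F)=\Psi(b-s)+O(1/W),\tag{10}$$
and the same holds with strict inequality.

We have $|\Psi'(x)|+W|\Psi''(x)|\lesssim W^{-1}\exp(-|x|/W)$. If $|x-b|\le d/2$, then $|x|\ge d/2-W-|M|$, and so
$$|\Psi'(x)|+W|\Psi''(x)|\lesssim\frac1W\exp\!\Big(\frac{|M|-d/2}W\Big).\tag{11}$$

It follows that, for $\mathcal F$-measurable $s\ge0$ and real $\eta$,
$$\mathbb E\big[|S|\mathbf 1\{|S|\le s\}\mid\mathcal F\big]\lesssim\Lambda(s)+s/W,\tag{12}$$
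$$d\,\big|\Psi(b+\eta)-\Psi(b)-\Psi'(b)\eta\big|\lesssim\Lambda(|\eta|).\tag{13}$$
For $s,|\eta|\le d/2$, these follow from (10), (11), Taylor's theorem and $d/W\lesssim\exp(d/(4W))$. For larger values, bound the left sides by $s$ and by $d+d|\Psi'(b)\eta|$, respectively.

*Proof of Theorem 2.* We must show $n\mathcal E(n)\lesssim L^2$ on the stretched domain. Apply (4) to $S_n$ on the selected cell. It bounds $n(f_n(x_{n+1})-f_n(\hat x_n))$ by the integral of $|S_n|$ over the points of that cell where $\mathbf 1_N\ne\mathbf 1\{S_n<0\}$.

By Lemma 1, points outside $[l,r]$ contribute at most $2nh\le2$. If $W<C_1L$, then $|S_n|\lesssim L^2$ on $[l,r]$, and we are done.

Otherwise, Lemmas 2 and 3 and (5) show that w.h.p. a disagreement at $y\in I_k$ requires
$$|S|\le3\max\{\rho,|\beta|,|\gamma|\}.$$
Choose a constant $C_2$ so that $3\rho\le C_2L^2$ whenever $W\le L^2$ or $\nu(y)\le L$. Points with $|S|\le C_2L^2$ contribute at most $C_2L^2$, since the selected cell has length one.

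For the other points, extend the integral to all of $A_k$. By (12) and Lemma 3, the cases $|S|\le3|\beta|$ and $|S|\le3|\gamma|$ contribute $O(L^2)$ in expectation.

The case $C_2L^2<|S|\le3\rho$ requires $W>L^2$ and $\nu(y)>L$. By (6) and (12), it contributes $O(\rho^2/W)=O(L\nu(y)/W)$ at $y$. The integral of this is $O(L(LW+L^3)/W)=O(L^2)$. ∎

*Proof of Theorem 1.* Here $q=1$. Applying (4) to $g$ gives
$$n\big(f(x_{n+1})-f(\hat x_n)\big)\le\int_0^1ng(y)\big(\mathbf 1_N(y)-\mathbf 1\{y<\hat x_n\}\big)dy .$$
By Lemma 1, outside $[l,r]$ and a set of measure $2h$, we have $\mathbf 1_N=\mathbf 1\{g<0\}$. This is the choice of indicator that minimizes the integrand. If $W<C_1L$, then $n|g|\lesssim L^2$ on $[l,r]$, and we are done.

Otherwise put $S^\circ=S+\alpha+\beta+\gamma$. Replace $\mathbf 1_N$ by $\mathbf 1\{y<\hat x_n\}$ off $A_k$, and by $\mathbf 1\{S^\circ<0\}$ on $A_k$. W.h.p. this changes nothing on $[l,r]$, and it can only increase the integrand where $\mathbf 1_N=\mathbf 1\{g<0\}$. So it suffices to show
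$$\int_{A_k}d\,\big|\Pr(S^\circ<0)-\Pr(y<\hat x_n)\big|\,dy\lesssim L^2 .$$

For almost every $y$, the probability $\Pr(y<\hat x_n)$ lies between $\Pr(S<0)$ and $\Pr(S\le0)$. By (10), it equals $\mathbb E\Psi(b)+O(1/W)$.

Let $\eta=\alpha'+\beta+\gamma$, which is $\mathcal F$-measurable. By Lemma 2, $S^\circ$ is $b+\eta$ plus the sum of $G_t(z)-g(z)$ over the idle rounds of epoch $k$. By (1), $\sigma^2(z)/\sigma^2(y)=1+O(L/W)$. The Berry–Esseen theorem thus gives
$$\Pr(S^\circ<0)=\mathbb E\Psi(b+\eta)+O(L/W).$$
Since $d\lesssim LW$, the two approximation errors contribute $O(L^2)$. It remains to bound $d\,|\mathbb E[\Psi(b+\eta)-\Psi(b)]|$.

*The remainder.* By (13), it is enough to bound
$$\Lambda(|\eta|)\le\Lambda(3|\alpha'|)+\Lambda(3|\beta|)+\Lambda(3|\gamma|).$$
By (6) and Lemma 3, the expectations of the last two terms integrate to $O(L^2)$. By (5) and (6),
$$\mathbb E\Lambda(3|\alpha'|)\lesssim1+\min\{\rho^2/W,\rho\}\lesssim L^2.$$
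Here the event $|\alpha'|>\rho$ is handled by Cauchy–Schwarz and $|\alpha'|\lesssim T$.

*The linear term.* By (11), $d|\Psi'(b)\gamma|\lesssim|\gamma|\exp(|M|/W)$, which Lemma 3 covers.

The rest, $\alpha'+\beta=\sum_t\chi_t$, is a martingale sum of weight $O(LW+L^3)$. Let $b_t$ be $b$ with the term $G_t(y)-g(y)$ removed. It does not depend on $\xi_t$, and $\chi_t$ has mean zero given all the other samples. Hence $\mathbb E[\Psi'(b_t)\chi_t]=0$. Since $|b-b_t|\le2$,
$$\big|\mathbb E[\Psi'(b)\chi_t]\big|\lesssim\frac{w_t}{W^2}\,\mathbb E\exp(-|b_t|/W)\lesssim\frac{w_t}{W^2}\exp(-d/W).$$
Multiplying by $d$ and summing over $t$ gives $O((LW+L^3)/W)=O(L^2)$.

This proves the per-round bound. Both policies start at $1/2$, so summing over $n$ gives the regret bound. ∎

## Appendix E

*Proof of Theorem 3.* Let $\xi$ be uniform on $[-1,1]$, and let $G(x,\xi)=\operatorname{sgn}(\xi+g(x))$ for a nondecreasing $g$. This gradient has mean $g(x)$. Put $\delta=4/\sqrt T$. We use four problems:

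- $P_0$, with $g\equiv0$;
- $P_+$ and $P_-$, with $g\equiv\delta$ and $g\equiv-\delta$;
- $P_\vee$, with $g(x)=\delta\operatorname{sgn}(x-1/2)$.

With one query per round, the likelihood ratio of the observations under $P_\vee$ to those under $P_0$ has second moment at most $(1+\delta^2)^T\le e^{16}$ under $P_0$. By Cauchy–Schwarz, any statistic $Y\in[0,1]$ with $\mathbb E_\vee Y>1/4$ has $\mathbb E_0Y\ge\eta_0:=e^{-16}/16$.

Let $Y_t=\min\{x_t,1-x_t\}$. Under $P_0$, the sum $S_n$ does not depend on $x$ and is a simple random walk. So for $s>0$,
$$\mathbb E_0\big[|S_n|Y_{n+1}\big]\ge s\Big(\mathbb E_0Y_{n+1}-\frac{s+1}{\sqrt n}\Big).\tag{14}$$
We use this with $s=\eta_0\sqrt T/4$.

**Tracking error.** By Hoeffding's inequality, with $P_\vee$-probability at least $1-2e^{-9/2}$, we have $S_T\le-\sqrt T$ to the left of $1/2$ and $S_T\ge\sqrt T$ to the right. If $\mathbb E_\vee Y_{T+1}\le1/4$, then under $P_\vee$,
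$$T\mathcal E_\pi(T)\ge(1/4-e^{-9/2})\sqrt T.$$
Otherwise, under $P_0$, (14) gives $T\mathcal E_\pi(T)\ge\mathbb E_0[|S_T|Y_{T+1}]\gtrsim\sqrt T$.

**Regret.** Under $P_\vee$, FTL has regret at most $\delta\sum_{n\ge1}e^{-n\delta^2/2}\le\sqrt T/2$. Let $\bar Y$ be the average of $Y_1,\dots,Y_T$. If $\mathbb E_\vee\bar Y\le1/4$, then $\pi$ has regret at least $\delta T/4=\sqrt T$, and we are done.

Otherwise $\mathbb E_0\bar Y\ge\eta_0$. After $n$ rounds, the likelihood ratios of $P_\pm$ to $P_0$ are
$$\ell_\pm=(1-\delta^2)^{n/2}\exp(\pm S_n\operatorname{artanh}\delta).$$
The leader is $0$ when $S_n>0$ and $1$ when $S_n<0$. So the excess loss of $\pi$ in round $n+1$, averaged over $P_+$ and $P_-$, is
$$\frac\delta2\,\mathbb E_0\big[(\ell_+-\ell_-)(x_{n+1}-\hat x_n)\big]\gtrsim\delta^2\,\mathbb E_0\big[|S_n|Y_{n+1}\big].$$
In the first round this average is zero. By (14), the sum over $1\le n<T$ is at least of order $\delta^2T^{3/2}\asymp\sqrt T$. ∎

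## Appendix F

*Proof of Theorem 4.* Put $m=\sqrt T/c\ge T^\varepsilon$, $H=\lfloor\frac14\log_2m\rfloor$ and $a=\sqrt{H/m}$.

**The problems.** For $3\le\ell\le H+2$ and $1\le j<2^\ell$, define the hat function $\tau_{\ell j}(y)=(1-|2^\ell y-j|)_+$. For $1\le i\le c$, let
$$\psi_i=\sum_{\ell,j}\theta_{i\ell j}\tau_{\ell j},\qquad P_i(y)=y+a\psi_i(y).$$
The coefficients are drawn independently, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. We have $|\psi_i|\le H$, and $\psi_i$ is $2^{H+4}$-Lipschitz. For large $T$, each $P_i$ is therefore a distribution function on $[0,1]$ with density at least $1/2$.

A sample is $\xi=(\zeta,B,i,\eta)$. Its first three components are independent: $\zeta$ is uniform on $[-1,1]$, $B$ is Bernoulli with mean $T^{-1/2}$, and $i$ is uniform on $\{1,\dots,c\}$. Given these, $\eta$ has law $P_i$. Set
$$G(x,\xi)=\frac\zeta2+\frac B2\operatorname{sgn}\Big(x-\frac{i-1+\eta}c\Big).$$
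We call $[(i-1)/c,\,i/c]$ cell $i$, and give it a local coordinate $y\in[0,1]$.

**The leader.** Let $\omega$ consist of all the $(\zeta_t,B_t,i_t)$ and the policy's randomness. It is independent of $\theta$. Put
$$M_i=\#\{t:B_t=1,\ i_t=i\},\qquad M=\sum_iM_i,\qquad Z=\sum_t\zeta_t.$$
When $|Z|<M$, define a cell $\iota$ and a number $U\in[0,1)$ by
$$(M-Z)/2=M_1+\dots+M_{\iota-1}+M_\iota U .$$
On cell $\iota$ we have $S_T=M_\iota(\hat P(y)-U)$ almost everywhere. Here $\hat P$ is the empirical distribution function of the $M_\iota$ jump locations in that cell.

Let $\Omega$ be the event that $|M_i-m|\le m/10$ for all $i$, that $|Z|<M$, and that $U\in[1/8,7/8]$. It is determined by $\omega$.

By Ball's cube-slicing theorem [15], a sum of $k$ independent uniform variables on $[-1,1]$ has density at most $(2k)^{-1/2}$. The first condition in $\Omega$ holds with probability $1-o(1)$, by Chernoff's bound. Given the first, the second holds with probability at least $0.88-o(1)$, by the central limit theorem. The third excludes values of $Z$ of total length $M/2$, which have probability at most $0.39$. So $\Pr(\Omega)\ge1/3$ for large $T$.

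**The information in the queries.** Given $\omega$, only rounds with $B_t=1$ are informative. In such a round, the queries cut cell $i_t$ into intervals $J$, and the observation reveals which of them contains $\eta_t$. Each has probability $P_{i_t}(J)\ge|J|/2$. For any function, we use the argument $J$ to denote its increment over $J$.

On $\Omega$, consider the directional derivative
$$\partial=\sum_{\ell,j}\tau_{\ell j}(U)\,\frac{\partial}{\partial\theta_{\iota\ell j}}.$$
At each level, at most two hats are nonzero at $U$, and they sum to one. Hence $\partial\psi_\iota(U)=\sum_{\ell,j}\tau_{\ell j}(U)^2$ lies in $[H/2,H]$.

Let $\Sigma$ be $\partial$ applied to the logarithm of the joint density of $\theta$ and the observations, given $\omega$. The prior density vanishes at $\pm1$. Integration by parts therefore gives, for every bounded estimator $\hat\psi$ based on $\omega$ and the observations,
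$$\mathbb E\big[(\hat\psi-\psi_\iota(U))\,\Sigma\,\mathbf 1_\Omega\big]\ge H/6 .\tag{15}$$

The scores of the prior and of the separate rounds are orthogonal, and each prior coordinate has Fisher information $\pi^2$. With $\phi_J(U)=\sum_{\ell,j}\tau_{\ell j}(U)\tau_{\ell j}(J)$, it follows that
$$\mathbb E[\Sigma^2\mathbf 1_\Omega]\le\pi^2H+2a^2\sum_t\mathbb E\Big[\mathbf 1_\Omega B_t\mathbf 1\{i_t=\iota\}\sum_J\frac{\phi_J(U)^2}{|J|}\Big].$$

At each level, at most four hats have a nonzero increment over $J$. Therefore
$$\|\phi_J\|_{L^2[0,1]}\le4\sum_\ell2^{-\ell/2}\min\{1,2^\ell|J|\}\lesssim\sqrt{|J|}.$$

To bound the term of round $t$, condition on all the underlying random variables except $\zeta_t,\dots,\zeta_T$. This fixes the queries of round $t$ and all the counts $M_i$. On $\Omega\cap\{\iota=i_t\}$, the variable $U$ then has density $O(m/\sqrt{T-t+1})$.

The pair $(B_t,i_t)$ is independent of the $c$ queries of round $t$. So $B_t$ times the number of intervals $J$ has mean at most $2/\sqrt T$. Consequently,
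$$\mathbb E[\Sigma^2\mathbf 1_\Omega]\lesssim H+a^2\sum_{t\le T}\frac m{\sqrt{T(T-t+1)}}\lesssim H .$$
By (15) and Cauchy–Schwarz,
$$\mathbb E\big[(\hat\psi-\psi_\iota(U))^2\mathbf 1_\Omega\big]\gtrsim H.\tag{16}$$

**From estimation to tracking.** On $\Omega$, the leader lies in cell $\iota$. Projecting $x_{T+1}$ onto that cell does not increase $f_T$. Let $\tilde y$ be the local coordinate of the projection, and put $\bar y=U-a\psi_\iota(U)$, which lies in $[0,1]$ for large $T$. Applying (16) to $\hat\psi=(U-\tilde y)/a$ gives
$$\mathbb E\big[(\tilde y-\bar y)^2\mathbf 1_\Omega\big]\gtrsim a^2H=H^2/m .$$

For large $T$,
$$|P_\iota(\bar y)-U|=a|\psi_\iota(\bar y)-\psi_\iota(U)|\le a^2H2^{H+4}\le m^{-1/2}.$$
Let $\delta=\|\hat P-P_\iota\|_\infty+m^{-1/2}$. Since $P_\iota$ has density at least $1/2$,
$$cT\big(f_T(x_{T+1})-\min f_T\big)\ge M_\iota\int_{\bar y}^{\tilde y}(\hat P-U)\ge M_\iota\Big(\frac{(\tilde y-\bar y)^2}4-\delta|\tilde y-\bar y|\Big)\ge M_\iota\Big(\frac{(\tilde y-\bar y)^2}8-2\delta^2\Big).$$

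Given $\omega$ and $\theta$, the jump locations in cell $\iota$ are i.i.d. with law $P_\iota$. The Dvoretzky–Kiefer–Wolfowitz inequality thus gives $\mathbb E[\delta^2\mathbf 1_\Omega]\lesssim1/m$.

Since $M_\iota\asymp m$ on $\Omega$, the average of $cT\,\mathcal E_\pi(T)$ over $\theta$ is at least $H^2/C-C$. Some value of $\theta$ attains at least this average, and $H\gtrsim\varepsilon\log T$. ∎
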